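# Offline Inverse RL with Hidden State: A Risk-Averse Characterization and a Folk Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of *inverse reinforcement learning* (IRL) describes the rewards compatible with an expert through Bellman inequalities. These presuppose that the learner sees all that the expert sees, which can fail when a large environment is recorded through finitely many features. We study offline IRL when the expert acts on a *hidden state* of arbitrary size, memory and dynamics.

Our main theorem determines the smallest suboptimality of the expert that the data allow, up to an additive $\widetilde O(B\sqrt H)$, where $H$ is the horizon and $B$ bounds one-step fluctuations of the value. The answer is an optimal stopping problem: follow the expert, then switch to a CVaR-optimal policy whose risk level is the probability of having guessed the expert's actions so far. For long stationary problems we prove an exact *folk theorem*. Apart from end-of-horizon constraints, an unpredictable expert is optimal under some hidden state if and only if it does at least as well as every policy that ignores that state. When the observed processes are Markov, we give an inclusion monotonic reward checker with polynomial time and sample complexity, independent of the hidden space.

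## 1. Introduction

*Inverse reinforcement learning* (IRL) asks which rewards make an observed expert optimal (Ng and Russell, 2000). Since many do, recent theory estimates all of them, the *feasible set* (Metelli et al., 2021). Lazzati, Mutti and Metelli (2024a), henceforth LMM, brought this program to the offline setting. From an expert dataset and a behavioral dataset, they learn a *sub-feasible set* of rewards that are certainly feasible and a *super-feasible set* of rewards that cannot be excluded. Their theory is tabular, and they leave non-tabular environments open.

Their experiment points to a basic difficulty. They compress a continuous driving simulator to 80 states and report that the drivers look more random as a result. When the expert reacts to things that the learner has discarded, the Bellman inequalities of the small MDP are no longer valid. Suppose a prize is behind the left door 70% of the time and the expert can see where it is. The expert opens the right door 30% of the time, which is strictly suboptimal in the learner's MDP. A Bellman test therefore rejects the true reward, however large the datasets are.

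**Desired Properties** We ask what the two datasets say about the reward when nothing is assumed about the discarded information. We want a checker that is sample efficient, computationally efficient, and inclusion monotonic, meaning that it does not exclude the true reward. We also want it to be close to tight, so that every reward it keeps can nearly be explained by some hidden state.

**Contributions**

- We extend the sub- and super-feasible sets to hidden states and solve the memoryless case exactly (Section 3).
- For arbitrary hidden states, we characterize the expert's smallest possible suboptimality by a risk-averse stopping problem (Section 4).
- We prove an exact folk theorem for long stationary problems (Section 5).
- We give a polynomial algorithm for the super-feasible set (Section 6).
- We show that, without Markov structure, finite data can test little more than a comparison of average returns (Section 7).

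Related works are discussed in Appendix A. All proofs are in Appendices B–E.

## 2. Preliminaries

**Notation** The observed state space $\mathcal S$ and the action space $\mathcal A$ have sizes $S$ and $A\ge2$, and the horizon is $H\ge2$. A *history* of stage $h$ is $\omega=(s_1,a_1,\dots,s_h)$, and a *node* is a pair $(\omega,a)$. We write $\omega\prec\omega'$ for a proper prefix and $x_+=\max\{x,0\}$. Rewards are functions $r_h(s,a)\in[0,1]$, and $G_h=\sum_{j\ge h}r_j(s_j,a_j)$.

**Models with Hidden State** A *model* consists of an MDP with an arbitrary measurable state space $\mathcal X$, a feature map $\phi:\mathcal X\to\mathcal S$, and a deterministic expert $\pi^E_h:\mathcal X\to\mathcal A$. The learner records only $s_h=\phi(x_h)$ and the actions. The first observation $s_1$ is fixed, although $x_1$ may be random. We write $J^*(r)$ for the optimal utility over policies that see $x_h$, and $J^E(r)$ for the utility of the expert.

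**Offline Setting** A policy is *blind* if it depends only on the observed history. The learner has $\tau^E$ trajectories of the expert and $\tau^b$ trajectories of a blind behavioral policy $\pi^b$. If $\pi^b$ tries every action, infinite data reveal exactly two objects:

- The *expert law* $P^E$ gives the probability that the expert produces each history or node. Those of positive probability are *expert histories* and *expert nodes*.
- The *blind law* $P(\omega)$ is the probability of observing the states of $\omega$ when its actions are forced. A history is *possible* if $P(\omega)>0$.

Blind policies face the kernel $p(s'|\omega,a)=P(\omega,a,s')/P(\omega)$. Neither law is assumed to be Markov unless we say so.

**Value Functions** Let $V(\omega)$ and $Q(\omega,a)$ be the optimal expected values of $G_h$ over blind policies, and let $J^\circ=V(s_1)$. Let $Q^E(\omega,a)=\mathbb E^E[G_h\mid\omega,a]$. These quantities and $J^E$ are determined by $(P,P^E)$ and $r$, whereas $J^*$ is not.

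## 3. Solution Concepts under Hidden State

**Definition 3.1 (Feasible Sets).** An *explanation* is a model with the same laws $(P,P^E)$ as the true one. The *super-feasible set* $\mathcal R^\cup$ contains the rewards for which the expert is optimal in some explanation. The *sub-feasible set* $\mathcal R^\cap$ contains those for which it is optimal in every explanation. The *unavoidable gap* is
$$\Delta(r)=\inf_{\text{explanations}}\big(J^*(r)-J^E(r)\big).$$

No algorithm can tell explanations apart. Hence $\Delta(r)$ is the largest suboptimality that the data can ever establish.

A central quantity is the *agreement probability*
$$L(\omega)=\frac{P^E(\omega)}{P(\omega)},\qquad L(\omega,a)=\frac{P^E(\omega,a)}{P(\omega)}.$$
Suppose we force the actions of $\omega$ and observe its states. Then $L(\omega,a)\in[0,1]$ is the conditional probability that the expert would have chosen all these actions and would now choose $a$.

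**The Sub-Feasible Set** LMM show that expert data alone certify only rewards for which the expert is greedy, and that behavioral data lift this restriction. Under hidden state, the restriction survives full coverage.

**Proposition 3.2.** *Suppose $p$ has full support. Let $(\omega,a)$ be an expert node of stage $h$, and let $a'\ne a$ be such that $L<1$ on all histories extending $(\omega,a')$. Then every $r\in\mathcal R^\cap$ satisfies $r_h(s_h,a)\ge r_h(s_h,a')$.*

We therefore concentrate on $\mathcal R^\cup$.

**Memoryless Hidden States** Call a model *memoryless* if $x_h=(s_h,z_h)$, where $z_h$ is drawn afresh from a law depending only on $(s_h,h)$. Both observed laws are then Markov. Let $\bar V_h(s)$ be the expert's expected return from $(s,h)$ if it visits that pair, and $\max_a\{r_h(s,a)+\sum_{s'}p_h(s'|s,a)\bar V_{h+1}(s')\}$ otherwise. Stage $H$ leads to a terminal state of value zero.

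**Proposition 3.3.** *Suppose the data come from a memoryless model. The expert is optimal for $r$ in some memoryless explanation if and only if, for all $(s,h)$ that it visits, all $a'$ and all $t\in\mathbb R$,*
$$\sum_{a\ne a'}P^E_h(a|s)\big(t-Q^E_h(s,a)\big)_+\le\sum_{s'}\big[p_h(s'|s,a')-P^E_h(a',s'|s)\big]\big(t-r_h(s,a')-\bar V_{h+1}(s')\big)_+ .$$

Thus each Bellman inequality becomes a second-order stochastic dominance, and there is still a constraint at every visited state. A hidden state with memory behaves very differently.

## 4. A Risk-Averse Characterization

For a possible history $\omega$ of stage $h$ and a level $\alpha>0$, define
$$U(\omega,t)=\min_{\pi\text{ blind}}\mathbb E^\pi\big[(t-G_h)_+\mid\omega\big],\qquad C(\omega,\alpha)=\max_{t\in[0,H]}\Big\{t-\frac{U(\omega,t)}{\alpha}\Big\}.$$
For $\alpha\le1$, $C(\omega,\alpha)$ is the best *conditional value at risk* (CVaR) of a blind policy, that is, its mean return over its worst $\alpha$-fraction of outcomes (Rockafellar and Uryasev, 2000).

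Let $T\in\{1,\dots,H,\infty\}$ range over stopping times of the expert's nodes $(\omega_h,a_h)$, and set
$$\Phi(r)=\max_T\ \mathbb E^E\Big[\Big(C\big(\omega_T,L(\omega_T,a_T)\big)-G_T\Big)\mathbf 1\{T\le H\}\Big].\tag{1}$$

The accuracy of this formula depends on two parameters, both determined by the observable laws and $r$.

- $B>0$ is any number such that $|V(\omega,a,s')-V(\omega,a,s'')|\le B$ for all possible successors of the same node.
- $\lambda\in(0,1/2]$ is any number such that no history with $L<\lambda$ has an extension with $L>1-\lambda$.

Such numbers always exist. For a time-homogeneous communicating MDP and reward, $B$ is independent of $H$. If $P^E(a,s'|\omega)\le p(s'|\omega,a)$ throughout, then $L$ never increases and we may take $\lambda=1/2$.

**Theorem 4.1 (Main Theorem).** *For every model and every reward $r$,*
$$\max\{\Phi(r),\,J^\circ(r)-J^E(r)\}\ \le\ \Delta(r)\ \le\ \Phi(r)+\mathcal E(r),$$
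*where*
$$\mathcal E(r)=B\sqrt{2H\ln\frac{22H^4A}{\lambda}}+B+2 .$$
*In particular, every $r\in\mathcal R^\cup$ satisfies*
$$Q^E(\omega,a)\ge C\big(\omega,L(\omega,a)\big)\quad\text{at all expert nodes.}\tag{2}$$
*Conversely, if (2) holds, the expert is $\mathcal E(r)$-optimal in some explanation.*

Returns range over $[0,H]$. For fixed $B$, $A$ and $\lambda$, the theorem therefore determines the per-step gap $\Delta/H$ to within $\widetilde O(H^{-1/2})$.

Inequality (2) replaces the Bellman inequality. When the expert looks deterministic, $L=1$ at its nodes and $C=V$, so we recover the feasible set of LMM. Each unpredictable action lowers the risk level, and the expert is then compared with an increasingly pessimistic blind agent.

**Example.** There are two actions, and the state records whether the last round was won. A win has reward 1, and either forced action wins with probability $1/2$. The expert's actions look like fair coins. It wins independently with probability $0.99$ in the first half of the episode and $0.25$ in the second.

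Its average, about $0.62$, beats every blind policy. At mid-episode, however, $L$ is typically about $e^{-0.056H/2}$. By Cramér's theorem, the blind CVaR at that level is just above $1/3$ per remaining round. Hence $\Delta\ge0.04H$ for large $H$, and no hidden state can explain this expert as trying to win.

## 5. A Folk Theorem

For stationary problems we can remove the error term.

**Definition 5.1.** The expert is *$k$-unpredictable* if $L(\omega)\le2^{-\lfloor(h-1)/k\rfloor}$ for every possible history $\omega$ of stage $h$.

Let $\underline V(\omega)$ be the largest value of $G_h$ that a blind policy can guarantee with probability one from $\omega$. Let $p_{\min}$ be the smallest nonzero value of $p$.

**Theorem 5.2 (Folk Theorem).** *Suppose the expert is $k$-unpredictable and there are rates $g\ne g^E$ such that, at all possible histories and expert nodes of stage $h$,*
$$|V(\omega)-(H-h+1)g|\le B/2,\qquad|Q^E(\omega,a)-(H-h+1)g^E|\le B/2.\tag{3}$$
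*Let $m=\lceil2B(k+1)/|g^E-g|\rceil$, and assume $H\ge m+k\lceil\log_2(m^2p_{\min}^{-m})\rceil$. Then $r\in\mathcal R^\cup$ if and only if*

1. *$J^E(r)\ge J^\circ(r)$, and*
2. *$Q^E(\omega,a)\ge\underline V(\omega)$ at the expert nodes of the last $m$ stages.*

Condition (3) holds with constants independent of $H$ when the reward and both laws are time-homogeneous and Markov, $p$ is communicating, and the expert's chain is irreducible. The second requirement is automatic if $p$ has full support and the reward depends only on the state. In that case feasibility is the single inequality $J^E\ge J^\circ$.

This is the constraint used in apprenticeship learning (Abbeel and Ng, 2004). With a fully observed state, it implies every Bellman inequality on the expert's support. With a hidden state it may be strict, and an advantage earned in some states can then excuse apparent mistakes in all the others.

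**Example.** In the game above, let the expert win with probability $0.9$ after a win and $0.4$ after a loss. After each loss it does worse than chance, so Proposition 3.3 rules out every memoryless explanation. Yet it is 7-unpredictable and $g^E=0.8>1/2$. For all large $H$, it is exactly optimal in a model that reproduces both laws exactly.

## 6. Hidden-State IRL from Offline Data (HIRLO)

We now suppose that the blind law is Markov. The tabular MDP is then correct for the learner, while the expert may have side information about any number of future transitions.

**Algorithm** HIRLO solves (1) for the empirical laws.

1. From the behavioral data, compute the empirical kernel $\widehat p_h(s'|s,a)$. From the expert data, compute the empirical frequencies $\widehat\pi_h(a|s)$ and $\widehat p^E_h(s'|s,a)$.
2. For each observed expert transition, let $w_h(s,a,s')$ be $\widehat\pi_h\widehat p^E_h/\widehat p_h$ rounded down to an integer power of $e^{1/H}$. If a denominator is zero, accept every reward.
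3. Given $r$, set $\widehat U_H(s,t)=\min_a(t-r_H(s,a))_+$ and
$$\widehat U_h(s,t)=\min_a\sum_{s'}\widehat p_h(s'|s,a)\,\widehat U_{h+1}\big(s',t-r_h(s,a)\big).$$
Let $\widehat C_h(s,\alpha)=\max_{t\in[0,H]}\{t-\widehat U_h(s,t)/\alpha\}$.
4. With $Y_{H+1}=0$, and summing over observed expert actions and transitions, compute
$$Y_h(s,y)=\sum_a\widehat\pi_h(a|s)\max\Big\{\widehat C_h\big(s,\tfrac12y\,\widehat\pi_h(a|s)\big),\ r_h(s,a)+\sum_{s'}\widehat p^E_h(s'|s,a)\,Y_{h+1}\big(s',y\,w_h(s,a,s')\big)\Big\}.$$
5. Let $\widehat\Delta(r)$ be $Y_1(s_1,1)$ minus the average return of the expert data. Output $\widehat{\mathcal R}^\cup=\{r:\widehat\Delta(r)\le\epsilon\}$.

**Computationally Efficient Implementation** Suppose the values of $r$ are multiples of $1/M$. Rounding down to this grid changes $\Delta$ by at most $H/M$. Between grid points $\widehat U_h(s,\cdot)$ is concave, so only $HM+1$ thresholds matter. The variable $y$ takes $O(H^2\log(\tau^E\tau^b))$ values. Membership is therefore decided with polynomially many operations in $S,A,H,M$ and the sample sizes.

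**Sample Complexity and Inclusion Monotonicity**

**Theorem 6.1.** *Suppose both laws are Markov, and every transition $(s,a,s',h)$ occurring in a possible history has probability at least $\rho$ under $\pi^b$. Let*
$$\tau^b\ge\frac{75H^2}{\rho}\ln\frac{4S^2AH}{\delta},\qquad\tau^E\ge\frac{2H^3S}{\epsilon^2}\Big(SA\ln(\tau^E+1)+\ln\frac{2SH}{\delta}\Big).$$
*With probability at least $1-\delta$, simultaneously for all rewards,*
$$\widehat\Delta(r)-\epsilon\le\Delta(r)\le\widehat\Delta(r)+\epsilon+\mathcal E(r).$$
*Consequently, $\mathcal R^\cup\subseteq\widehat{\mathcal R}^\cup\subseteq\{r:\Delta(r)\le2\epsilon+\mathcal E(r)\}$.*

Nothing here depends on $\mathcal X$, and the expert's support need not be recovered. At the natural accuracy $\epsilon=\sqrt H$, it suffices to have $\widetilde O(H^2S^2A)$ demonstrations. For a non-Markov expert, a held-out version remains sound (Remark D.1).

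## 7. A Second Bitter Lesson

The levels in (2) can be exponentially small. HIRLO evaluates such tails by using the Markov property of $p$. A checker that cannot assume this property loses nearly all the constraints, even in non-stationary problems.

Call a checker *$\delta$-sound* if, in every model, it rejects a reward that makes the expert optimal with probability at most $\delta$.

**Theorem 7.1.** *Suppose the expert is $k$-unpredictable, and let $\ell=k\lceil\log_2(n/\delta)\rceil<H$. Let $r$ depend only on the state and stage, and suppose that almost surely*
$$\mathbb E^E[G_1\mid\omega_\ell,a_\ell]\ge J^\circ+\ell B.$$
*Then every $\delta$-sound checker rejects $r$ with probability at most $2\delta$, even if it knows $P^E$ and collects $n$ trajectories with adaptively chosen blind policies.*

If the first $\ell$ steps move the expert's expected return by $O(\ell B)$, the hypothesis holds whenever $J^E\ge J^\circ+O(Bk\log(n/\delta))$. Since $J^E\ge J^\circ$ is always necessary, little else remains to be tested.

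## 8. Conclusion

We have described what offline data reveal about rewards in an arbitrary environment observed through finitely many features. Bellman optimality gives way to a comparison with a risk-averse blind agent. In long stationary problems, this essentially reduces to a comparison of average returns.

**Limitations and Future Works** Theorem 4.1 is tight only up to $\mathcal E$, and its upper bound is uninformative when $B\gtrsim\sqrt H$, as with catastrophic absorbing states. Its lower bound always holds. We also assume a blind behavioral policy with full coverage. Partial coverage, and behavioral data pooled from other informed agents as in LMM's experiment, remain open.

## Appendix A. Related Works

**Feasible Sets** Their sample complexity is studied by Metelli et al. (2021, 2023), Zhao et al. (2023) and LMM. Lazzati et al. (2024b, 2025) treat large state spaces through *reward compatibility*, and $\Delta$ is the hidden-state analogue of their best-case compatibility. Kim et al. (2026) allow suboptimal demonstrators. In these works the learner observes the expert's state.

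**Confounding** Causal imitation learning asks when the performance of a better-informed expert can be matched (Zhang et al., 2020; Ruan et al., 2023). Benac et al. (2026) study how to quantify potentially missing observations in IRL. Memoryless confounding is a standard model in policy evaluation (Kallus and Zhou, 2020). Lemma B.1 is a sequential form of the bounds of Manski (1990) and Horowitz and Manski (1995). Cornish et al. (2023) use related longitudinal bounds.

**Unknown Information** The closest work is in economics, where rationalizability under unknown information is characterized by obedience constraints (Caplin and Martin, 2015; Bergemann and Morris, 2016; de Oliveira and Lamba, 2022; Makris and Renou, 2023; Rambachan, 2024). We borrow the device of taking the recommended action as the signal. Applied directly here, it gives a linear program of size exponential in $H$. To our knowledge, the reduction to (1) and Theorem 5.2 are new.

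**Tools** Sustaining behavior by threats is the idea behind the folk theorems of repeated games (Fudenberg and Maskin, 1986), and Gossner and Vieille (2002) treat unpredictability as a resource in such games. The recursion for $U$ is due to Bäuerle and Ott (2011). Chow et al. (2015) relate CVaR to budgeted perturbations of the dynamics. The corresponding minimax exchange can fail (Hau et al., 2023), so we build punishments from quantiles by a controlled Doob transform.

## Appendix B. Four Lemmas

Blind policies in this appendix are deterministic, which loses nothing in the optimizations involved. For a possible history $\omega$ of stage $h$ and $\alpha\in(0,1]$, define the *optimal quantile*
$$q(\omega,\alpha)=\min\Big\{t:\ \min_\pi\mathbb P^\pi(G_h\le t\mid\omega)\ge\alpha\Big\}\in[0,H].$$

**Lemma B.1 (Domination).** *In any explanation, follow the expert until it is about to play $a$ at $\omega$, where $(\omega,a)$ is an expert node, and use a blind policy $\pi$ from that stage on. Given that the switch occurs, the remaining observed trajectory has density at most $1/L(\omega,a)$ with respect to $\mathbb P^\pi(\cdot\mid\omega)$.*

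*Proof.* The number $P(\omega')$ is an integral over hidden paths. Under any policy, the probability of producing $\omega'$ is the same integral with an extra factor in $[0,1]$, namely the probability of choosing the actions of $\omega'$. It is therefore at most $P(\omega')$. In particular, $L\le1$.

For our policy, the probability of switching and then producing a continuation $\omega'$ is at most $P(\omega')$, and it is zero unless the continuation follows $\pi$. Divide by the switching probability $P^E(\omega,a)=L(\omega,a)P(\omega)$. ∎

**Concentration** Along any possible trajectory,
$$G_h=Q(\omega_h,a_h)+\sum_{j=h}^{H-1}\xi_j-\sum_{j=h+1}^{H}\big(V(\omega_j)-Q(\omega_j,a_j)\big),$$
where $\xi_j=V(\omega_{j+1})-\sum_{s'}p(s'|\omega_j,a_j)V(\omega_j,a_j,s')$. Under a blind policy, the $\xi_j$ are martingale differences with conditional range at most $B$. The last sum is nonnegative, and it vanishes for an optimal blind policy $\pi^\circ$.

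Let $R\ge1$ and $x=B\sqrt{H\ln(2R)/2}$. The Azuma–Hoeffding inequality and Hoeffding's lemma give, for all blind $\pi$ and all $\beta>0$,
$$\mathbb P^\pi\big(G_h>Q(\omega,a)+x\mid\omega,a\big)\le\frac1{2R},\qquad\mathbb P^{\pi^\circ}\big(G_h\le V(\omega)-x\mid\omega\big)\le\frac1{2R},\tag{4}$$
$$\mathbb E^\pi\big[e^{\beta(G_h-V(\omega))}\mid\omega\big]\le e^{\beta^2HB^2/8}.\tag{5}$$

**Lemma B.2 (Quantiles).** *With $R$ and $x$ as above:*

- *(a) $C(\omega,\alpha)\ge q(\omega,\alpha/H)-1$.*
- *(b) If $\alpha\ge1/(2R)$, then $q(\omega,\alpha)\ge V(\omega)-x$.*
- *(c) If $\alpha\le1/(2R)$, then $q(\omega,R\alpha)\le q(\omega,\alpha)+2x+B$.*

Part (c) says that multiplying the level by $R$ has a bounded cost, however deep in the tail we are.

*Proof.* (a) Let $t=q(\omega,\alpha/H)$. Returns take finitely many values, so some policy has $\mathbb P^\pi(G_h<t\mid\omega)<\alpha/H$. Hence $U(\omega,t)\le\alpha$.

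(b) For $t<V(\omega)-x$, Azuma–Hoeffding gives $\mathbb P^{\pi^\circ}(G_h\le t\mid\omega)<1/(2R)\le\alpha$.

(c) Let $t=q(\omega,\alpha)$ and fix any $\pi$. All probabilities are conditional on $\omega$. We must show that $\mathbb P^\pi(G_h\le t+2x+B)\ge R\alpha$. If $V(\omega)\le t+x$, this probability is at least $1/2\ge R\alpha$ by (4).

Otherwise, let $X_j=G_h-G_j+Q(\omega_j,\pi(\omega_j))$. This is a function of $\omega_j$, and $X_H=G_h$ under $\pi$. Let $\sigma$ be the first $j\ge h$ with $X_j\le t+x+B$, and let $\gamma=\mathbb P^\pi(\sigma\le H)$. Applying the first bound of (4) at $\sigma$,
$$\mathbb P^\pi(G_h\le t+2x+B)\ge\gamma/2.$$

Let $\pi'$ follow $\pi$ before $\sigma$ and $\pi^\circ$ from $\sigma$ on. If $\sigma=\infty$, then $G_h>t$. If $\sigma\le H$, then $G_h-G_\sigma+V(\omega_\sigma)>t+x$. For $\sigma=h$ this is our assumption, and for $\sigma>h$ the left side is at least $X_{\sigma-1}-B$. The definition of $t$ and the second bound of (4) now give
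$$\alpha\le\mathbb P^{\pi'}(G_h\le t)\le\frac{\gamma}{2R}.$$
Thus $\gamma/2\ge R\alpha$. ∎

**Lemma B.3 (Punishment).** *For every possible $\omega$ and $\alpha\in(0,1]$, there is a transition kernel $D$ on the extensions of $\omega$ under which every policy obtains $G_h\le q(\omega,\alpha)$ almost surely. Moreover, the product $D(\omega'|\omega)$ of its transition probabilities along any extension $\omega'$ is at most $P(\omega')/(\alpha P(\omega))$.*

*Proof.* Let $t=q(\omega,\alpha)$. On possible extensions of $\omega$, define $u$ backward. At stage $H$, set $u(\omega',a)=\mathbf 1\{G_h\le t\}$. At earlier stages, set $u(\omega',a)=\sum_{s'}p(s'|\omega',a)u(\omega',a,s')$. At every stage, set $u(\omega')=\min_au(\omega',a)$. By dynamic programming, $u(\omega)\ge\alpha$.

Whenever $u(\omega')>0$, let
$$D(s'|\omega',a)=p(s'|\omega',a)\,\frac{u(\omega',a,s')}{u(\omega',a)}.$$
This kernel reaches only histories with $u>0$. At stage $H$, this means that every action yields $G_h\le t$. Since $u(\omega',a)\ge u(\omega')$, the ratios $D/p$ along a path telescope to at most $1/u(\omega)\le1/\alpha$. ∎

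The next lemma hides many punishments inside the blind law. Let $\Omega$ be a set of expert histories with levels $\alpha_\omega\in(0,1]$. Define the *load* of a possible history by
$$\eta(\omega')=L(\omega')+\sum_{\omega\in\Omega,\ \omega\prec\omega'}\frac{L(\omega)}{\alpha_\omega},$$
and let $\eta_h$ be its maximum at stage $h$.

**Lemma B.4 (Assembly).** *If all loads are at most 1, there is a finite explanation in which*
$$J^*-J^E=\max_T\mathbb E^E\big[(W(\omega_T,a_T)-G_T)\mathbf 1\{T\le H\}\big],\tag{6}$$
*where $W(\omega,a)\le q(\omega,\alpha_\omega)$ for $\omega\in\Omega$, and for $\omega\notin\Omega$,*
$$W(\omega,a)\le V(\omega)+B\min\Big\{\sqrt{\tfrac H2\ln\tfrac1{L(\omega,a)}},\ \sum_j\eta_j\Big\}.\tag{7}$$

*Proof.* **Construction.** The hidden state contains the observed history and one of three modes.

The process starts in the *obedient* mode. There the state also contains a recommendation $\hat a\sim P^E(\cdot|\omega)$, which the expert plays. Playing $\hat a$ draws $s'\sim P^E(\cdot|\omega,\hat a)$ and a new recommendation. The expert law is thus $P^E$.

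Any other action changes the mode permanently, starting with the current transition. If $\omega\in\Omega$, the mode becomes *punished*, remembers $\omega$, and uses the kernel $D_\omega$ of Lemma B.3 at level $\alpha_\omega$. Otherwise the mode becomes *free* and uses a kernel $\kappa$ defined next.

**The blind law.** Force the actions of a history $\omega'$. The probability of observing $\omega'$ in the obedient mode is $P^E(\omega')$. Let $N(\omega')$ be the probability of observing it in the punished mode. Neither depends on $\kappa$, and both vanish on impossible histories. By Lemma B.3,
$$N(\omega')\le\sum_{\omega\in\Omega,\ \omega\prec\omega'}P^E(\omega)D_\omega(\omega'|\omega)\le P(\omega')\sum_{\omega\in\Omega,\ \omega\prec\omega'}\frac{L(\omega)}{\alpha_\omega}.$$
Hence $F=P-P^E-N$ satisfies $0\le(1-\eta)P\le F\le P$. Let $\kappa(\cdot|\omega',a)$ be proportional to $F(\omega',a,\cdot)$, or equal to $p(\cdot|\omega',a)$ if that vector vanishes.

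We show by induction that each $\omega'$ is observed with probability $P(\omega')$. This holds for $s_1$. If it holds for $\omega'$, the mass that moves according to $\kappa$ under action $a$ is
$$P(\omega')-\sum_{s'}(P^E+N)(\omega',a,s')=\sum_{s'}F(\omega',a,s').$$
The free mass at $(\omega',a,s')$ is therefore $F(\omega',a,s')$, and the three modes add up to $P(\omega',a,s')$. So the model is an explanation.

**The optimal value.** Some optimal policy is deterministic. It obeys until a stopping time and then deviates. This gives (6), with $W(\omega,a)$ the best value of $G_h$ obtainable by disobeying the recommendation $a$ at $\omega$. No information beyond the observed history arrives after a deviation, so $W$ is attained by a blind policy $\pi$. For $\omega\in\Omega$, Lemma B.3 gives the claimed bound.

For $\omega\notin\Omega$, Jensen's inequality, Lemma B.1 and (5) give
$$W(\omega,a)-V(\omega)\le\frac1\beta\ln\frac1{L(\omega,a)}+\frac{\beta HB^2}{8}.$$
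Optimizing $\beta$ yields the first bound in (7).

For the second, at stage $j$ the kernel $\kappa$ is supported on possible successors and satisfies $\kappa\ge(1-\eta_{j+1})p$. Replacing $p$ by $\kappa$ thus raises the expectation of $V$ at the next stage by at most $B\eta_{j+1}$. Backward induction completes the proof. ∎

## Appendix C. Proofs of Sections 4, 5 and 7

### C.1. Proof of Theorem 4.1

**Lower bound.** Fix an explanation. Blind policies are available in it, so $J^*\ge J^\circ$.

Now fix a stopping time $T$. At a stopping node $(\omega,a)$, choose $t$ attaining $C(\omega,L(\omega,a))$ and switch to a blind policy attaining $U(\omega,t)$. Since $G_h\ge t-(t-G_h)_+$, Lemma B.1 shows that the expected return after the switch is at least
$$t-\frac{U(\omega,t)}{L(\omega,a)}=C\big(\omega,L(\omega,a)\big).$$
The resulting policy has utility at most $J^*$, which proves $\Delta\ge\Phi$. Finally, $\Phi=0$ is equivalent to (2), by conditioning on the stopping node in one direction and stopping at a single node in the other.

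**Upper bound.** Let $\Phi_K$ denote (1) with every level divided by $K$. Since $C$ is nondecreasing in the level, $\Phi_{11}\le\Phi$. We prove the stronger inequality
$$\Delta\le\Phi_{11}+\mathcal E.\tag{8}$$

Set $R=11H^4A/\lambda$ and $x=B\sqrt{H\ln(2R)/2}$, so that $\mathcal E=2x+B+2$. For an expert history, let
$$\theta_\omega=\frac{L(\omega)}{11H^3A},\qquad\alpha_\omega=R\theta_\omega=\frac{HL(\omega)}{\lambda},$$
and let $\Omega=\{\omega:\alpha_\omega<1/2\}$.

If $\omega'$ has no proper prefix in $\Omega$, its load is $L(\omega')\le1$. Otherwise some prefix has $L<\lambda$, so $L(\omega')\le1-\lambda$. Each of the at most $H$ prefixes in $\Omega$ adds $\lambda/H$. All loads are thus at most 1, and Lemma B.4 applies.

Call an expert node *rare* if $P^E(a|\omega)<1/(H^2A)$. At any other expert node, $L(\omega,a)/11\ge H\theta_\omega$, so Lemma B.2(a) gives
$$q(\omega,\theta_\omega)\le C\big(\omega,L(\omega,a)/11\big)+1.$$
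At such a node there are two cases.

- If $\omega\in\Omega$, Lemma B.2(c) gives $W(\omega,a)\le q(\omega,R\theta_\omega)\le q(\omega,\theta_\omega)+2x+B$.
- If $\omega\notin\Omega$, then $L(\omega,a)\ge\theta_\omega\ge1/(2R)$. By (7) and Lemma B.2(b), $W(\omega,a)\le V(\omega)+x\le q(\omega,\theta_\omega)+2x$.

In both cases $W(\omega,a)\le C(\omega,L(\omega,a)/11)+2x+B+1$.

At rare nodes we use $W\le H$ and $C\ge0$. The expert meets a rare node with probability at most $HA/(H^2A)=1/H$, so these nodes contribute at most 1 more. Substituting into (6) proves (8). ∎

### C.2. Proof of Theorem 5.2

Both conditions are necessary by Theorem 4.1. Indeed, $U(\omega,\underline V(\omega))=0$, so $C(\omega,\alpha)\ge\underline V(\omega)$ at every level.

For sufficiency, note that (3) makes $B$ a valid bound on one-step fluctuations. It also gives $|J^E-J^\circ-H(g^E-g)|\le B$. Since $H|g^E-g|\ge m|g^E-g|>B$, the first condition implies $g^E>g$.

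Let $\Omega$ consist of the expert histories of the last $m$ stages, with $\alpha_\omega=p_{\min}^m$. From such a history, every blind policy has a possible trajectory with $G_h\le\underline V(\omega)$, and that trajectory has probability at least $p_{\min}^m$. Hence $q(\omega,\alpha_\omega)\le\underline V(\omega)$.

In the last $m$ stages, unpredictability and the assumption on $H$ give $L\le p_{\min}^m/m^2$, so $\eta_h\le1/m$. At earlier stages, $\eta_h\le2^{-\lfloor(h-1)/k\rfloor}$. Thus Lemma B.4 applies, with $\sum_h\eta_h\le2k+1$.

In the last $m$ stages, $W\le\underline V\le Q^E$ by the second condition. At earlier stages, (7) and (3) give
$$W(\omega,a)\le V(\omega)+B(2k+1)\le V(\omega)+m(g^E-g)-B\le Q^E(\omega,a).$$
So the right side of (6) is zero, and the expert is optimal. ∎

### C.3. Proof of Theorem 7.1

Take the model of Lemma B.4 with $\Omega=\emptyset$ and make two changes. From stage $\ell+1$ on, the free mode uses the kernel $p$. A first deviation at a stage $h>\ell$ leads, at every later stage, to a state of minimal reward. The expert law is unchanged.

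A late deviation leaves the current reward unchanged and minimizes all later ones, so it is not profitable. For an early deviation, observe that along any possible history $G_1-G_h+V(\omega_h)$ increases by at most $B$ per step. After stage $\ell$, the free mode has optimal value $V$. A deviation at $h\le\ell$ therefore yields an expected total return of at most $J^\circ+\ell B$. By the hypothesis and the tower property, obeying yields at least as much. So the expert is optimal.

Let $P'$ be the new blind law. It equals $P$ up to stage $\ell+1$. At that stage the free mass is $(1-L)P\ge(1-\delta/n)P$, and it evolves by $p$ afterward. Hence $P'\ge(1-\delta/n)P$ on all histories.

The laws of $n$ adaptively collected trajectories under $P$ and $P'$ are then within total variation $\delta$. A $\delta$-sound checker rejects $r$ with probability at most $\delta$ under $P'$, and so with probability at most $2\delta$ under $P$. ∎

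## Appendix D. Sample Complexity Analysis

**A linear form of (1).** A *bet* is a set of nodes at possible histories, none a prefix of another, with a threshold $t(\omega,a)\in[0,H]$ at each. Let $T$ be its hitting time, and define
$$\mathrm{gain}=\mathbb E^E\big[(t(\omega_T,a_T)-G_T)\mathbf 1\{T\le H\}\big],\qquad\mathrm{cost}=\sum_{(\omega,a)}P(\omega)\,U\big(\omega,t(\omega,a)\big).$$
Nodes that the expert never reaches only add cost. Optimizing each remaining threshold gives
$$\Phi_K=\max_{\text{bets}}\{\mathrm{gain}-K\cdot\mathrm{cost}\}.\tag{9}$$
The gain depends only on $P^E$ and the cost only on $P$. Hats denote the same quantities for the empirical Markov laws.

**Proof of Theorem 6.1.** *Behavioral data.* By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta/2$ the count of every possible transition is within a factor $1\pm1/(5H)$ of its mean. Then $|\ln(\widehat p/p)|\le1/(2H)$ on possible transitions, and impossible ones are never observed. Hence $P/2\le\widehat P\le2P$ on all histories.

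The product $P(\omega)U(\omega,t)$ is a minimum, over deterministic policies, of nonnegative linear combinations of values of $P$. So, for every bet and every reward,
$$\tfrac12\,\mathrm{cost}\le\widehat{\mathrm{cost}}\le2\,\mathrm{cost}.$$

*Expert data.* Let $N_h(s)$ count the visits to $(s,h)$. Given this count, the following pairs $(a,s')$ are i.i.d. The method of types (Cover and Thomas, 2006, Theorem 11.2.1) states that the empirical law $\widehat\nu$ of $N$ draws from $\nu$ on $d$ symbols satisfies $\mathbb P(N\,\mathrm{KL}(\widehat\nu\|\nu)>y)\le(N+1)^de^{-y}$.

The state marginals of $\widehat P^E$ are $N_h(s)/\tau^E$. The chain rule and a union bound thus give, with probability at least $1-\delta/2$,
$$\mathrm{KL}(\widehat P^E\|P^E)\le\frac{SH}{\tau^E}\Big(SA\ln(\tau^E+1)+\ln\frac{2SH}{\delta}\Big)\le\frac{\epsilon^2}{2H^2}.$$
By Pinsker's inequality, the total variation distance is at most $\epsilon/(2H)$. The gain averages a function with values in $[-H,H]$, so $|\widehat{\mathrm{gain}}-\mathrm{gain}|\le\epsilon$ for every bet and every reward.

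*Conclusion.* Under $\widehat P^E$, the pair $(s,y)$ of Step 4 is a Markov chain. That step therefore solves the empirical stopping problem exactly, with levels that lie between $\widehat L/(2e)$ and $\widehat L/2$. Thus $\widehat\Phi_{2e}\le\widehat\Delta\le\widehat\Phi_2$. By (9) and $4e<11$,
$$\Phi_{11}-\epsilon\le\widehat\Delta\le\Phi_1+\epsilon.$$
The lower bound of Theorem 4.1 and inequality (8) finish the proof. ∎

**Remark D.1.** Suppose only the blind law is Markov. On the behavioral event above, the bet found by HIRLO still satisfies $\Delta\ge\mathrm{gain}-2\,\widehat{\mathrm{cost}}$. For a fixed reward, Hoeffding's inequality estimates its gain to accuracy $\epsilon$ from $O(H^2\epsilon^{-2}\ln(1/\delta))$ fresh demonstrations. This gives a sound rejection rule for any expert.

## Appendix E. Proofs of Section 3

**Proof of Proposition 3.2.** Take the explanation of Lemma B.4 with $\Omega=\emptyset$. By hypothesis, $\kappa$ has full support from $(\omega,a')$ on. At the start of the episode, draw an independent outcome of $\kappa$ for every node and store this table in the hidden state. Each entry is used at most once and the expert ignores the table, so this is again an explanation.

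With positive probability, the expert reaches $(\omega,a)$ and the table lets the deviation $a'$ collect the maximal reward at every later stage. The expert cannot collect more at those stages. Its optimality therefore requires $r_h(s_h,a)\ge r_h(s_h,a')$. ∎

**Proof of Proposition 3.3.** *Necessity.* Take a memoryless explanation with an optimal expert, and let $V^*_h(s)$ be the optimal value averaged over $z$. It equals $\bar V_h(s)$ on the expert's support. Elsewhere it is at least $\bar V_h(s)$, by backward induction.

Fix a visited pair $(s,h)$ and an action $a'$. Draw $z$, let $\hat a$ be the expert's action, and draw $s'$ by playing $a'$. Put $X=r_h(s,a')+\bar V_{h+1}(s')$. Optimality gives $\mathbb E[X\mid\hat a=a]\le Q^E_h(s,a)$. By Jensen's inequality,
$$\big(t-Q^E_h(s,a)\big)_+\le\mathbb E\big[(t-X)_+\mid\hat a=a\big].$$
Weight by $P^E_h(a|s)$ and sum over $a\ne a'$. The result follows because $\mathbb P(\hat a\ne a',\,s')=p_h(s'|s,a')-P^E_h(a',s'|s)$.

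*Sufficiency.* We use the following form of Strassen's (1965) theorem. If finitely supported laws on $\mathbb R$ satisfy $\mathbb E(t-Y)_+\le\mathbb E(t-X)_+$ for all $t$, they admit a coupling with $\mathbb E[X\mid Y]\le Y$.

For each visited $(s,h)$ and each $a'$, the weights on the two sides of the stated inequality have the same total mass. If it is positive, normalize and apply the theorem to $Y=Q^E_h(s,a)$ and $X=r_h(s,a')+\bar V_{h+1}(s')$. Drawing $a$ given $Y$ and $s'$ given $X$ independently yields a coupling of $a\ne a'$ and $s'$ with $\mathbb E[X\mid a]\le Q^E_h(s,a)$.

Let $z$ be a recommendation drawn from $P^E_h(\cdot|s)$. Obeying it uses the expert's observed kernel. Playing $a'\ne z$ uses the conditional law of $s'$ given $a=z$ in the coupling for $a'$. At unvisited states, use $p$ with no hidden variable. This memoryless model has the required laws. Backward induction shows that its averaged optimal value is $\bar V$ and that obeying is optimal. ∎
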